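\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{Global Optimisation in Function Spaces by Competitive Exclusion: Polynomial Time for Two Classes of Fitness Analytic in a Hidden State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finding the best behavioural trajectory of an organism, or the best control of a device, is a non-convex problem in an infinite-dimensional space. The Survival of the Fittest Algorithm converges on such problems, but its cost has no polynomial bound. Here we prove that the global optimum can be approximated in polynomial time, from fitness values alone, for two classes in which fitness is an analytic function of an unobserved state of fixed finite dimension. No convexity, uniqueness or non-degeneracy is assumed. In the first class the state obeys a linear equation whose coefficients are arbitrary bounded Borel functions of time, position and velocity. For each fixed analytic function and coefficient bound, an algorithm based on crossover and competitive exclusion finds an $\epsilon$-optimal periodic $n$-step grid trajectory in time polynomial in $n/\epsilon$. For Lipschitz coefficients it approximates the optimum over all feasible trajectories. This covers the Euler--Lotka fitness of vertically migrating zooplankton, provided that the life-history parameters stay in their meaningful range. In the second class the dynamics are nonlinear, analytic in the state and only Lipschitz in time and in a $d$-dimensional control. For every $\delta>0$ we give a polynomial-time algorithm which uses $O(\epsilon^{-(d+1+\delta)})$ evaluations. The exponent $d+1$ does not depend on the dimension of the state, and no randomised algorithm can lower it.
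\end{abstract}

\section{Introduction}

Many optimisation problems in ecology and engineering ask for a whole function of time. The objective is often available only through a simulation, has several local maxima, and may be defined implicitly by a transcendental equation. Morozov, Kuzenkov and Sandhu \cite{sofa} designed the Survival of the Fittest Algorithm (SoFA) for this situation. They established its convergence on a Hilbert cube, applied it to the diel vertical migration (DVM) of zooplankton, and suggested that such a method could help to overcome the curse of dimensionality. For arbitrary Lipschitz functionals no method can do so, since a narrow peak may be hidden anywhere. The real question is therefore whether the fitness functionals produced by dynamical models can be globally maximised at polynomial cost.

To our knowledge, the available theory does not answer this question. Consensus-based optimisation has been extended to Hilbert spaces, with guarantees for the optimum in a finite-dimensional active subspace \cite{hk,hhk}. Dynamic programming \cite{ct} and its evolutionary versions \cite{doerr} need access to the state of the system. Analytic functions of a single linear form on a ball can be recovered efficiently \cite{zmr}, but a trajectory enters fitness nonlinearly, and often non-smoothly. Holomorphic maps almost preserve the algebraic decay of Kolmogorov widths \cite{cd,lz}. However, the general passage from an $N$-dimensional approximation space to point evaluations in the uniform norm loses a factor $\sqrt N$ \cite{kpuu}, which destroys the rates available under Lipschitz assumptions. Moreover, an approximation still has to be maximised.

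In this paper we give a positive answer when fitness depends analytically on a hidden state of fixed dimension. The mechanism is competitive exclusion: if two unfinished trajectories perform alike under all continuations, only one of them needs to survive. The difficulty is to recognise such pairs without seeing the state and without trying exponentially many continuations. For linear state equations with arbitrary bounded coefficients, we show that continuations with a \emph{bounded} number of straight pieces suffice. This gives a simple polynomial-time algorithm which evaluates only feasible trajectories (Theorem 1). For nonlinear equations which are analytic in the state and Lipschitz in time and control, we obtain polynomial time together with an evaluation exponent arbitrarily close to the optimal value $d+1$ (Theorems 2 and 3).

Several ingredients come from other fields. Identifying histories through test continuations is the basis of automata learning \cite{angluin}, and our thinning rule is that of Gonzalez \cite{gonzalez}. Lemma 1 adapts to convergent power series the use of Higman's lemma in equivariant commutative algebra \cite{higman,hs}; an exact analogue for linear functions of matrix products appears in identity testing \cite{agks}. Section 3.2 uses Young's estimate for oscillatory integrals \cite{young} and sparse interpolation \cite{ccs}. The lower bound is in the spirit of those for adaptive sensing \cite{acd}.

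Section 2 introduces the basic algorithm, the DVM example and the nonlinear class. Section 3 contains the theorems and their proofs. Section 4 discusses their scope, and Section 5 summarises.

\section{Methodology}

Throughout, $|\cdot|$ denotes the maximum norm of a vector, and matrices carry the corresponding operator norm. An \emph{operation} is an arithmetic operation, a comparison of real numbers, or an evaluation of the fitness $J$ at an explicitly written trajectory. A point is $\epsilon$-optimal in a set if its fitness is within $\epsilon$ of the supremum over that set.

\subsection{Description of the basic competitive exclusion algorithm}

Fix integers $d,S\ge1$. The feasible set $\mathcal V$ consists of the Lipschitz trajectories $v:[0,1]\to[0,1]^d$ with $v(0)=v(1)$ and $|\dot v|\le S$. It is a bounded convex subset of the Hilbert space $H^1$.

\begin{definition}\textbf{Fitness with linear hidden dynamics.}\label{def:lin}
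Let $F$ be real-analytic near a compact set $K\subset\mathbb R^{m\times m}$, and let $M>0$. We consider
\begin{equation}
J(v)=F(Y(1)),\qquad \dot Y=L(t,v(t),\dot v(t))\,Y,\qquad Y(0)=I,\label{eq:lin}
\end{equation}
where $L$ is any Borel matrix function such that $\|L\|\le M$ and $Y(1)\in K$ for all $v\in\mathcal V$.
\end{definition}

Diagonal $L$ gives all analytic functions of $m$ integral functionals. Another example is the growth rate of a stage-structured population in a periodic environment. There $F$ is the logarithm of the Perron root, which is analytic near any compact set of positive matrices.

For $n\ge2$, a \emph{grid point} is a pair $(t,x)\in n^{-1}\mathbb Z\times n^{-2}\mathbb Z^d$. Let $\mathcal V_n$ consist of the feasible trajectories which pass through a grid point at each time $i/n$ and are linear in between. A \emph{head} is the restriction of a member of $\mathcal V_n$ to some $[0,i/n]$. Heads with the same duration, starting position and final position form a \emph{niche}. A \emph{tail} for this niche is a polygon on $[i/n,1]$, with vertices at grid points, which completes these heads to feasible trajectories. We write $ps$ for the head $p$ followed by the tail $s$.

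To \emph{thin} a finite set with a pseudo-distance to capacity $P$, select any member. Then repeatedly select the member farthest from those already selected, until $P$ are selected or none remain. A discarded member at distance $\zeta$ from the survivors forms with them a set of $P+1$ points which are pairwise at least $\zeta$ apart. Hence:
\begin{quote}
\textbf{(E)} If among any $P+1$ members some two are within distance $\zeta$, then every member is within distance $\zeta$ of a survivor.
\end{quote}

The algorithm has integer parameters $n,r,P$ and proceeds as follows.
\begin{enumerate}
\item Start with all heads of duration zero.
\item \emph{Growth.} Extend every surviving head by one time step in all possible ways.
\item \emph{Crossover.} For each new head $p$, evaluate $J(ps)$ for all tails $s$ with at most $r$ pieces. The distance between two heads of one niche is the largest difference between their corresponding values.
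\item \emph{Exclusion.} Thin every niche to capacity $P$. Return to step 2 unless time $1$ has been reached.
\item Output the fittest survivor.
\end{enumerate}

\begin{remark}
As in SoFA, the dimension grows at each iteration. Unlike SoFA, the algorithm uses crossover, and before the last step an individual is removed because it resembles another one, whatever its fitness. It never uses $F$, $L$ or $Y$.
\end{remark}

\subsection{The fitness of migrating zooplankton}

In the DVM model of \cite{sofa,dvm}, the trajectory $v=(v_Y,v_J,v_A)$ lists the depths of three developmental stages over one day. Fitness is the real root $\lambda$ of the characteristic equation, whose Euler--Lotka form is
\[
b\,e^{-a_Y\tau_Y-a_J(\tau_J-\tau_Y)}\int_{\tau_J}^{\tau_A}e^{-\lambda s-a_A(s-\tau_J)}\,ds=1 .
\]
The mortalities $a_i$, the ages $\tau_i$ and the fecundity $b$ are computed from finitely many daily integrals of functions of $(t,v,\dot v)$. Assume that the integrands are bounded. Assume also that, for all feasible $v$, the integrals stay in a compact set near which these parameters are analytic and satisfy $b>0$ and $0<\tau_Y<\tau_J<\tau_A$. This excludes the biologically meaningless points mentioned in \cite{sofa}.

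The left-hand side then decreases from $\infty$ to $0$ in $\lambda$ with a non-zero derivative. By the implicit function theorem, $\lambda$ is analytic in the integrals, so Definition \ref{def:lin} applies with diagonal $L$. Sharp feeding thresholds in depth and speed are allowed by that definition.

\subsection{Nonlinear hidden dynamics}

Let $U=[0,1)^d$ with $d\ge 1$, and let $\Pi\subset L^2$ be the set of all measurable \emph{strategies} $u:[0,1)\to U$. Dyadic cubes are half-open.

\begin{definition}\textbf{The class $\mathcal F(d,m,M)$.}
This class consists of the functionals
\begin{equation}
J(u)=F(y(1)),\qquad \dot y=f(t,u(t),y),\qquad y(0)=y_0\in\mathbb R^m,\label{eq:nonlin}
\end{equation}
for which there is a closed set $K\subset\mathbb R^m$ with the following properties, where $K_\rho=\{z\in\mathbb C^m:\operatorname{dist}(z,K)<\rho\}$.
\begin{enumerate}
\item[(i)] For every $u\in\Pi$, the solution exists on $[0,1]$ and stays in $K$.
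\item[(ii)] $F$ and all $f(t,a,\cdot)$ are holomorphic on $K_1$, real at real points, and bounded by $M$.
\item[(iii)] $|f(t,a,z)-f(t',a',z)|\le M2^{-j}$ for $z\in K_1$, whenever $(t,a)$ and $(t',a')$ lie in one dyadic cube of side $2^{-j}$.
\end{enumerate}
\end{definition}

Condition (iii) holds if $f$ is $M$-Lipschitz in $(t,a)$. Any positive radius of analyticity can be turned into $1$ by rescaling $y$. An algorithm for this class may know $d,m,M$, but it learns about $f,F,y_0$ only through values of $J$.

\section{Results}

\subsection{Polynomial convergence of the basic algorithm}

Write $[q]=\{1,\dots,q\}$. For matrices $E_1,\dots,E_q$ and $A\subset[q]$, let $H_A=\prod_{i\in A}(I+E_i)$, with larger indices on the left and $H_\emptyset=I$. The first lemma says that an analytic function cannot be much larger after many small changes than after every proper subset of them.

\begin{lemma}\label{lem:higman}
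Let $\Omega\subset\mathbb R^k$ be compact and let $G(z,H)$ be real-analytic near $\Omega\times\{I\}$. There are $q,C\ge1$ and $\rho>0$ such that
\begin{equation}
|G(z,H_{[q]})|\le C\max_{A\subsetneq[q]}|G(z,H_A)|\qquad\text{for }z\in\Omega,\ \|E_i\|\le\rho .\label{eq:cube}
\end{equation}
\end{lemma}

\begin{proof}
Fix $z_0\in\Omega$. The convergent power series in $z-z_0$ and the entries of $E_1,\dots,E_q$ form a Noetherian local ring, with maximal ideal $\mathfrak m$. Put $g_A=G(z,H_A)$. Let $\mathfrak a_q$ be the ideal generated by all the $g_A$, and $\mathfrak b_q$ the ideal generated by those with $A\ne[q]$. We claim that $\mathfrak a_q=\mathfrak b_q$ for some $q$.

Order monomials by total degree and then lexicographically, listing the variables in the order $z-z_0,E_1,E_2,\dots$, with the entries of each matrix in the same fixed order. For an ideal $\mathfrak a$, let $\operatorname{in}\mathfrak a$ be the set of least monomials of its non-zero elements. This set is closed under multiplication by monomials. If $\operatorname{in}\mathfrak a_q=\operatorname{in}\mathfrak b_q$, successive cancellation of least terms gives $\mathfrak a_q\subset\mathfrak b_q+\mathfrak m^s$ for every $s$. By Krull's theorem $\bigcap_s(\mathfrak b_q+\mathfrak m^s)=\mathfrak b_q$, so the ideals are then equal. Thus, if the claim fails, there is a monomial $\omega_q\in\operatorname{in}\mathfrak a_q\setminus\operatorname{in}\mathfrak b_q$ for every $q$.

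Encode $\omega_q$ as a word of length $q$ whose $i$th letter, an element of $\mathbb N^{k+m^2}$, lists the exponents of $z-z_0$ and of $E_i$. Higman's lemma \cite{higman} states that in any infinite sequence of such words, some word is dominated, letter by letter and coordinate by coordinate, by a subsequence of a later word. Hence there are $q<q'$ and an increasing map $\iota:[q]\to[q']$ such that the substitution $E_i\mapsto E_{\iota(i)}$ turns $\omega_q$ into a divisor of $\omega_{q'}$. This substitution preserves the order of monomials. It sends $g_A$ to $g_{\iota(A)}$, and $\iota(A)\ne[q']$, so it sends $\mathfrak a_q$ into $\mathfrak b_{q'}$. Therefore $\omega_{q'}\in\operatorname{in}\mathfrak b_{q'}$, a contradiction.

We conclude that $g_{[q]}=\sum_{A\ne[q]}c_Ag_A$ with convergent series $c_A$. This gives (\ref{eq:cube}) for $z$ near $z_0$. Treating two adjacent factors as one shows that the inequality for $q$ implies that for $q+1$, for the same $z$ and a smaller $\rho$. A finite cover of $\Omega$ now gives common constants.
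\end{proof}

\begin{lemma}\label{lem:tails}
There are $r_0$ and $c$, depending only on $F,K,M$, such that for any heads $p,p'$ of one niche and any tail $s$,
\[
|J(ps)-J(p's)|\le n^{c}\max\{|J(ps')-J(p's')| : s'\text{ is a tail with at most }r_0\text{ pieces}\}.
\]
\end{lemma}

\begin{proof}
By the propagator of a path we mean the solution matrix of (\ref{eq:lin}) along it. All propagators and their inverses have norm at most $e^M$. Apply Lemma \ref{lem:higman} to
\[
G((Z,X,X'),H)=F(ZHX)-F(ZHX')
\]
on the compact set where $\|Z\|,\|X\|,\|X'\|\le e^M$ and $ZX,ZX'\in K$. Choose an integer $B\ge2q$ with $e^{2M}(e^{4M/B}-1)\le\rho$, and put $r_0=4B$.

Let $s$ have $k>r_0$ pieces. It contains $B$ non-overlapping blocks of $\lfloor k/B\rfloor$ consecutive pieces, and at least half of these last no longer than $2/B$. Choose $q$ such blocks and number them in time order. For $A\subset[q]$, let $s_A$ be obtained by replacing each chosen block whose number is not in $A$ by its chord. Convexity of the constraints shows that $s_A$ is a tail. We have $s_{[q]}=s$, and every other $s_A$ has at most $k-\lfloor k/B\rfloor+1\le k(1-1/(2B))$ pieces.

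Let $\Psi_i$ and $\bar\Psi_i$ be the propagators of block $i$ and of its chord. Let $Z$ be the propagator of $s_\emptyset$, and $Z_i$ that of its part preceding block $i$. Define
\[
I+E_i=Z_i^{-1}\bar\Psi_i^{-1}\Psi_iZ_i .
\]
Then $\|E_i\|\le\rho$. Since $\Psi_iZ_i=\bar\Psi_iZ_i(I+E_i)$, induction over the blocks shows that $s_A$ has propagator $ZH_A$. Taking for $X,X'$ the propagators of $p,p'$, we obtain from (\ref{eq:cube})
\[
|J(ps)-J(p's)|\le C\max_{A\ne[q]}|J(ps_A)-J(p's_A)| .
\]
A tail has at most $n$ pieces, so at most $2B\ln n$ repetitions lead to a tail with at most $r_0$ pieces. We may take $c=2B\ln C$.
\end{proof}

\begin{theorem}
Let $J$ be as in Definition \ref{def:lin}, and suppose that its values are computed with errors at most $\eta\ge0$. There are $r_0,c,C$, depending only on $F,K,M$, such that for $r\ge r_0$ the basic algorithm returns $\hat v\in\mathcal V_n$ with
\begin{equation}
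J(\hat v)\ge\max_{\mathcal V_n}J-Cn^{c+1}\big(P^{-1/m^2}+\eta\big).\label{eq:main1}
\end{equation}
It evaluates only feasible trajectories and takes $P^2n^{O(dr)}$ operations. In particular, with exact values, an $\epsilon$-optimal member of $\mathcal V_n$ is found in time polynomial in $n/\epsilon$, uniformly in $L$.

If $L$ is also Lipschitz, then $\max_{\mathcal V_n}J\ge\sup_{\mathcal V}J-O(n^{-1/2})$, so that an $\epsilon$-optimal member of $\mathcal V$ is found in time polynomial in $1/\epsilon$.
\end{theorem}

\begin{proof}
Among any $P+1$ heads of a niche, two have propagators within $CP^{-1/m^2}$ of each other. The function $F$ is Lipschitz on the compact set $K$, so their measured distance is at most $CP^{-1/m^2}+2\eta$. By (E) and Lemma \ref{lem:tails}, for each discarded head $p$ there is a survivor $p'$ of its niche with
\[
|J(ps)-J(p's)|\le n^c(CP^{-1/m^2}+4\eta)\quad\text{for all tails }s.
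\]
Consider the largest fitness of a member of $\mathcal V_n$ which extends a living head. Growth leaves it unchanged, and each of the $n$ exclusions lowers it by at most the amount above. The last step loses at most $2\eta$. This proves (\ref{eq:main1}). There are $n^{O(d)}$ niches, each with $Pn^{O(d)}$ new heads and $n^{O(dr)}$ test tails, which gives the operation count.

Now let $L$ be Lipschitz, let $v\in\mathcal V$, and put $h=1/\lceil\sqrt n\,\rceil$ with $n$ large. Contract $v$ towards the centre of the cube by the factor $1-2Sh$. This changes $J$ by $O(h)$ and keeps $v$ at distance at least $Sh$ from the boundary. Consider a cell $[t_i,t_i+h]$, where $t_i=ih$. By Carath\'eodory's theorem, the mean of $(\dot v(t),L(t_i,v(t_i),\dot v(t)))$ over the cell is a convex combination of $d+m^2+1$ points $(a,L(t_i,v(t_i),a))$ with $|a|\le S$. Moving with these velocities for the corresponding fractions of time gives a feasible polygon which agrees with $v$ at each $t_i$. It has $O(1/h)$ corners, and its propagator over each cell differs from that of $v$ by $O(h^2)$.

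Sample this polygon at the times $i/n$ and round the positions down to the grid. Since $S/n$ is a multiple of $n^{-2}$, linear interpolation gives a member of $\mathcal V_n$. The position changes by $O(1/n)$, and so does the velocity outside a set of measure $O(1/(nh))$. By Gronwall's inequality the total change of fitness is $O(h+1/(nh))=O(n^{-1/2})$.
\end{proof}

\begin{remark}
The constants need not be known. In round $k$, run the algorithm for all triples with $n^rP\le2^k$, and retain the fittest output. A round costs $2^{O(dk)}$ operations. With exact values, this single procedure has an error which decays as a power of the number of operations, for every analytic $F$ and every Lipschitz $L$.
\end{remark}

\subsection{Nonlinear dynamics: polynomial time with few evaluations}

\begin{theorem}\label{thm:upper}
For all $d,m,M$ and $\delta>0$ there are a constant $C$ and a deterministic algorithm with the following property. For every $J\in\mathcal F(d,m,M)$ and $0<\epsilon<1$, it returns an $\epsilon$-optimal strategy in $\Pi$ after at most
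\[
C\epsilon^{-(d+1+\delta)}\ \text{ evaluations}\qquad\text{and}\qquad C\epsilon^{-C}\ \text{ operations}.
\]
The evaluated strategies are piecewise constant and do not depend on $J$. Evaluation errors up to $\epsilon^C/C$ are tolerated.
\end{theorem}

Instead of evaluating each crossover, we shall predict its outcome from one fixed panel of strategies. The prediction error is nearly as large as $\epsilon$, so it cannot be paid at every time step. We avoid this by arranging that most exclusions take place between close relatives.

Fix $0<\kappa<1/(4d+4)$ and put $\sigma=1/(d+1)-\kappa$. In this subsection, constants $C$ depend only on $d,m,M,\kappa$.

\paragraph{Step strategies and mixtures.}
For $n$ a power of two, let $\Pi_n$ be the set of \emph{step strategies} which are constant on the cells $[i/n,(i+1)/n)$ and take values in $n^{-1}\mathbb Z^d\cap U$. We identify $u$ with the Dirac measures $\delta_{u(t)}$. A \emph{mixture} is a finite convex combination $\mu_t=\sum p_i\delta_{u_i(t)}$ of step strategies. Its dynamics and fitness are defined by (\ref{eq:nonlin}) with $f(t,\mu_t,y)=\int f(t,a,y)\,\mu_t(da)$. We use the same formula for complex combinations whenever the solution stays in $K_1$. A pair $(t,y)$ is \emph{reachable} if $y$ is the state at time $t$ under some strategy.

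\begin{lemma}\label{lem:mix}
(a) The solution for a mixture, started at a reachable pair, stays in $K$. If all $u_i\in\Pi_n$, the strategy which follows $u_1,u_2,\dots$ for fractions $p_1,p_2,\dots$ of every cell has fitness within $C/n$ of $J(\mu)$.

(b) $\max_{\Pi_n}J\ge\sup_\Pi J-Cn^{-1/2}$.
\end{lemma}

\begin{proof}
By Cauchy's estimates, $f$ and $F$ are Lipschitz in the state on $K_{1/2}$. Let $y$ and $\tilde y$ be the solutions for a strategy $u$ and a mixture $\mu$, started at the same reachable pair at time $t_0$. As long as $\tilde y$ stays in $K_{1/2}$, Gronwall's inequality gives
\[
\sup|y-\tilde y|\le C\sup_t\Big|\int_{t_0}^t\big[f(s,\mu_s,y(s))-f(s,u(s),y(s))\big]ds\Big| .
\]
Freezing the first and last arguments of $f$ on each cell changes the integrand by $O(1/n)$.

In (a), the frozen integrand has zero integral over each complete cell, so the right-hand side is $O(1/n)$. Since $n$ can be taken arbitrarily large and $K$ is closed, $\tilde y$ stays in $K$.

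In (b), given $u$, choose an independent uniform time $t_i$ in each cell. On that cell use the value $u(t_i)$, rounded down to the grid. The integrals over the cells are independent, have size $O(1/n)$, and have mean $O(1/n^2)$. By Doob's inequality, the right-hand side has expectation $O(n^{-1/2})$.
\end{proof}

\paragraph{Coordinates and norms.}
Let $h$ be the constant function $1$ or a Haar function with values $\pm1$ on its support. Its \emph{level} is $\ell$ if that support has length $2^{-\ell}$. Let $Q\subset U$ be a dyadic cube of side $2^{-j}$, $j\ge1$, with lower corner $a_Q$ and parent $Q'$. For $\alpha=(h,Q)$ put
\[
e_\alpha=h(t)\,(\delta_{a_Q}-\delta_{a_{Q'}}),\qquad x_\alpha(\mu)=2^\ell\int_0^1h(t)\,\mu_t(Q)\,dt,\qquad w_\alpha=2^{\ell+dj},
\]
omitting the indices for which $e_\alpha=0$. Telescoping over cubes and expanding in Haar functions gives $\mu=\delta_0+\sum x_\alpha(\mu)e_\alpha$. For mixtures from $\Pi_n$, only indices with $2^\ell<n$ and $2^j\le n$ occur. All power series below are in these finitely many variables, and the constants do not depend on $n$. At most $2^{1+\ell+dj}$ indices share a pair $(\ell,j)$, so
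\begin{equation}
w_\alpha\ge2,\qquad\sum_\alpha w_\alpha^{-2}\le4,\qquad\sum_\alpha w_\alpha^{-1-\kappa}\le C.\label{eq:w}
\end{equation}

The indices with given $(h,j)$ form a \emph{group} $g$, with common weight $w_g$. Set
\[
|x|_g=\sum_{\alpha\in g}|x_\alpha|,\qquad\|x\|=\sup_gw_g^{-\kappa}|x|_g,\qquad X_g=\sum_{\alpha\in g}x_\alpha .
\]
Every mixture satisfies $|x(\mu)|_g\le1$, so the mixtures form a totally bounded set in this norm.

For $G=\sum c_\nu x^\nu$, let $\Phi_G(X)$ be the least series with non-negative coefficients which majorises $G$ when expanded in $x$. Explicitly, its coefficient at $X^{\mathbf k}$ is the maximum of $|c_\nu|\,\nu!/\mathbf k!$ over all $\nu$ with $\sum_{\alpha\in g}\nu_\alpha=\mathbf k_g$ for every $g$. For positive radii $R=(R_g)$, put $\|G\|_R=\Phi_G(R)$. Majorants multiply, so the series of finite norm form a Banach algebra. Also $|G(x)|\le\|G\|_R$ whenever $|x|_g\le R_g$ for all $g$. Unlike a supremum, this norm can be read off from the coefficients.

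\begin{lemma}\label{lem:young}
There is $\theta_0\in(0,1/4)$, depending only on $d,m,M,\kappa$, with the following property. Let $\mu$ be a mixture and let $(t_0,y)$, $(t_0,y')$ be reachable. Let $G_y(x)$ be the fitness obtained by starting at $(t_0,y)$ and applying $\mu+\sum x_\alpha e_\alpha$. Then, for the radii $\theta_0w_g^\sigma$,
\[
\|G_y\|\le C,\qquad\|G_y-G_{y'}\|\le C|y-y'| .
\]
\end{lemma}

\begin{proof}
Add a variable $\zeta$, forming its own group with radius $\theta_0$. We solve the equation in the resulting Banach algebra $\mathcal A$; evaluation at a point then gives the numerical solution. Until $\theta_0$ is fixed, the constants do not depend on it.

Suppose that $\phi$ is an $\mathcal A$-valued holomorphic function on $K_1$, bounded by $\beta$. Its Taylor series defines $\phi(Y)$ for all $Y\in\mathcal A^m$ within distance $3/4$ of $K$. On the set of $Y$ within distance $1/2$, Cauchy's estimates bound both $\phi(Y)$ and its Lipschitz constant by $C\beta$.

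Let $\bar y(t)\in K$ be the solution for $\mu$ from $(t_0,y)$. We seek $Y=\bar y+z$, where $z(t_0)=\zeta(y'-y)/|y'-y|$ (or $0$ if $y=y'$) and
\[
\dot z=f(t,\mu_t,Y)-f(t,\mu_t,\bar y)+\sum_{g=(h,j)}h(t)\phi_g(t,Y),\qquad
\phi_g(t,\cdot)=\sum_{(h,Q)\in g}x_{h,Q}\big[f(t,a_Q,\cdot)-f(t,a_{Q'},\cdot)\big].
\]
A solution, Lipschitz in time, exists until $\|z\|$ reaches $1/2$. We work on this time interval.

Let $t_h$ be the left end of the support of $h$. For $t$ in that support, (iii) gives, on $K_1$,
\[
\|\phi_g(t,\cdot)\|\le C\theta_0w_g^\sigma2^{-j},\qquad\|\phi_g(t,\cdot)-\phi_g(t_h,\cdot)\|\le C\theta_0w_g^\sigma2^{-\max(\ell,j)} .
\]
At each time, at most two functions $h$ of each level are non-zero. Since $\sigma(d+1)<1$, the first bound is summable over $j$ and the second over $(\ell,j)$. Consequently
\[
\dot z=r(t)+\sum_{h\ne1}h(t)\psi_h(Y(t)),\qquad\|r\|\le C(\|z\|+\theta_0),
\]
where $\psi_h=\sum_j\phi_{(h,j)}(t_h,\cdot)$ is bounded by $C\theta_02^{\sigma\ell}$.

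Put $\gamma=1-\sigma$, so that $\gamma>\sigma$. Let $H<\infty$ be the $\gamma$-H\"older seminorm of $Y$. We integrate the last sum over an interval of length $\Delta$, level by level. The levels with $2^{-\ell}>\Delta$ contribute at most $C\theta_0\Delta\sum2^{\sigma\ell}\le C\theta_0\Delta^\gamma$. At any other level, at most two supports are cut by the ends of the interval, and they contribute at most $C\theta_02^{-\gamma\ell}$. On each of the at most $\Delta2^\ell$ complete supports, $h$ has mean zero, so the contribution is at most $2^{-\ell}\cdot C\theta_02^{\sigma\ell}\cdot H2^{-\gamma\ell}$. Summation over $\ell$ bounds the whole integral by $C\theta_0(1+H)\Delta^\gamma$.

It follows that $H\le C+C\theta_0(1+H)$, and so $H\le C$ for small $\theta_0$. Gronwall's inequality now gives $\|z\|\le C\theta_0$. Fix $\theta_0$ so small that this is less than $1/2$. The solution then exists up to time $1$, and $F(Y(1))=\sum_iG^{(i)}\zeta^i$ with $\sum_i\|G^{(i)}\|\theta_0^i\le C$. At $\zeta=0$ this series equals $G_y$. If $|y-y'|\le\theta_0$, it equals $G_{y'}$ at $\zeta=|y-y'|$, which proves the second bound. If $|y-y'|>\theta_0$, the second bound follows from the first.
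\end{proof}

\paragraph{The panel.}
For $t\in n^{-1}\mathbb Z\cap[0,1]$, multiplication by $\mathbf 1_{[t,1)}$ acts on the coordinates by a matrix $\Theta_t$. It leaves $Q$ unchanged and has entries $\Theta_t(h',h)=2^{\ell'}\int_t^1hh'$. An off-diagonal entry vanishes unless $t$ is interior to both supports, and every entry has modulus at most $\min(1,2^{\ell'-\ell})$. Thus each row has $O(\log n)$ non-zero entries, and for some $\Gamma=\Gamma(\kappa)\ge1$,
\begin{equation}
\sum_h|\Theta_t(h',h)|\,2^{\kappa\ell}\le\Gamma\,2^{\kappa\ell'}.\label{eq:theta}
\end{equation}

From now on, put $\theta=\theta_0/(5\Gamma)$ and $R_g=\theta w_g^\kappa$. By total boundedness there is a finite set $\mathcal B$ of step strategies, called \emph{founders}, such that every step strategy $u$ has a nearest founder $b(u)$ with $\|x(u)-x(b(u))\|\le\theta/2$. Ties are broken by a fixed rule.

Let $N=2^k$ be large enough that $\mathcal B\subset\Pi_N$, and let $n\ge N$. Put
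\[
\Lambda=\Big\{\nu:w^\nu:=\prod_\alpha w_\alpha^{\nu_\alpha}\le N\Big\},\qquad\eta=N^{-(\sigma-\kappa)} .
\]
By (\ref{eq:w}), $|\Lambda|\le N^{1+\kappa}\prod_\alpha(1-w_\alpha^{-1-\kappa})^{-1}\le CN^{1+\kappa}$.

Write $e_\alpha=u_\alpha^+-u_\alpha^-$ as a difference of Dirac measures, where the strategy $u_\alpha^\pm$ equals $a_Q$ on $\{h=\pm1\}$ and $a_{Q'}$ elsewhere. Let $s_\alpha=\theta w_\alpha^{-2}/16$ if $w_\alpha\le N$, and $s_\alpha=0$ otherwise. For $b\in\mathcal B$ define a mixture and a series by
\[
\mu^b=\Big(1-\sum s_\alpha\Big)b+\sum s_\alpha u_\alpha^-,\qquad G_b(x)=J\Big(\mu^b+\sum x_\alpha e_\alpha\Big).
\]
Since $\sum s_\alpha\le\theta/4$, we have $\|x(u)-x(\mu^{b(u)})\|\le\theta$ for every step strategy $u$. Moreover, $\mu^b+\sum x_\alpha e_\alpha$ is a mixture whenever $0\le x_\alpha\le s_\alpha$ for all $\alpha$.

\begin{lemma}\label{lem:panel}
From $|\Lambda|$ evaluations, and in $N^{C}$ operations, one can compute a polynomial $T_b$ with exponents in $\Lambda$ such that $\|T_b-G_b\|_{4\Gamma R}\le C\eta$. Evaluation errors up to $N^{-C}$ are allowed.
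\end{lemma}

\begin{proof}
For $\nu\in\Lambda$ we have $\nu_\alpha\le k$, so the node $(s_\alpha\nu_\alpha/k)_\alpha$ corresponds to a mixture. Newton interpolation at these nodes is
\[
\mathcal IG=\sum_{\nu\in\Lambda}G[\nu]\prod_\alpha\prod_{0\le i<\nu_\alpha}(x_\alpha-is_\alpha/k),
\]
where $G[\nu]$ is the tensor divided difference over the nodes with indices $\nu'\le\nu$. As $\Lambda$ is downward closed, $\mathcal I$ reproduces $x^\nu$ for $\nu\in\Lambda$.

In one variable, with nodes in $[0,s]$, the $i$th Newton term of $x^l$ is majorised by $\binom lis^{l-i}(x+s)^i$. Hence $\mathcal Ix^\nu$ is majorised by $(x+2s)^\nu$ for every $\nu$. Let $G_>$ be the part of $G_b$ with exponents outside $\Lambda$. Since $2|s|_g\le R_g$, Lemma \ref{lem:young} gives
\[
\|G_b-\mathcal IG_b\|_{4\Gamma R}\le2\|G_>\|_{5\Gamma R}\le2N^{-(\sigma-\kappa)}\|G_b\|_{\theta_0w^\sigma}\le C\eta .
\]

Choose a constant $c$ with $10\Gamma R_g/s_\alpha\le w_\alpha^{c-2}$ whenever $\alpha\in g$ and $s_\alpha>0$. Errors of size at most $e$ in the data change the interpolant, in the same norm, by at most
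\[
e\sum_{\nu\in\Lambda}\prod_\alpha\frac{(kw_\alpha^{c-2})^{\nu_\alpha}}{\nu_\alpha!}\le e\,N^c\exp\Big(k\sum_\alpha w_\alpha^{-2}\Big)\le e\,N^{c+6}.
\]
Accuracy $O(N^{-c-7})$ is therefore sufficient. By Lemma \ref{lem:mix}(a), each mixture can be replaced, to this accuracy, by one piecewise constant strategy with $N^C$ pieces.
\end{proof}

\paragraph{Predicted crossovers.}
A head $p$ is now the restriction of a member of $\Pi_n$ to $[0,t)$, with $t\in n^{-1}\mathbb Z$. We write $pu$ for $p$ followed by $u|_{[t,1)}$, and put $W(p)=\max_{u\in\Pi_n}J(pu)$. The \emph{niche} of $p$ is the map $c\mapsto b(pc)$ from $\mathcal B$ to itself, so the number of niches is bounded by a constant. For $c\in\mathcal B$, put $b=b(pc)$ and $\xi=x(pc)-x(\mu^b)$, and define
\[
T^p_c(x)=T_b(\xi+\Theta_tx),\qquad G^p_c(x)=G_b(\xi+\Theta_tx).
\]
For heads of equal duration in one niche, the computable distance is
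\[
\operatorname{dist}(p,p')=\max_{c\in\mathcal B}\|T^p_c-T^{p'}_c\|_R .
\]
Let $\operatorname{dist}^*$ be the same expression with $G$ in place of $T$.

By (\ref{eq:theta}), for any series $E$ and any $\xi$ with $\|\xi\|\le\theta$,
\begin{equation}
\|E(\xi+\Theta_tx)\|_R\le\|E\|_{2\Gamma R}.\label{eq:subst}
\end{equation}
In particular, $G_c^p$ is well defined. It is the fitness obtained by following $p$ and then applying $c+\sum x_\alpha e_\alpha$. It is thus the series of Lemma \ref{lem:young} for the mixture $c$ and the final state $y_p$ of $p$. Also $J(pu)=G^p_c(x(u)-x(c))$ for $c=b(u)$. Hence
\begin{equation}
|W(p)-W(p')|\le\operatorname{dist}^*(p,p')\le C|y_p-y_{p'}| .\label{eq:sandwich}
\end{equation}

\begin{lemma}\label{lem:kin}
There is a measure $\pi$ on $[0,1)$, of total mass at most $C\eta$, such that
\[
|\operatorname{dist}(p,p')-\operatorname{dist}^*(p,p')|\le\pi(I)
\]
whenever $p$ and $p'$ have equal duration, lie in one niche, and agree outside the interval $I$.
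\end{lemma}

\begin{proof}
Let $E_b=T_b-G_b$ and $\beta^b_g=(\partial\Phi_{E_b}/\partial X_g)(2\Gamma R)$. Convexity of $\Phi_{E_b}$ along a ray gives $\sum_g2\Gamma R_g\beta_g^b\le\|E_b\|_{4\Gamma R}$. Since $R_g\ge\theta$, it follows that $\sum_g\beta^b_g\le C\eta$. The measure
\[
\pi(I)=2\sum_{b\in\mathcal B}\ \sum_{g=(h,j)}\beta^b_g\,2^\ell\,|I\cap\operatorname{supp}h|
\]
therefore has mass at most $C\eta$.

For a given $c$, both heads use the same $b$, and their vectors $\xi,\xi'$ satisfy $|\xi-\xi'|_g\le2^{\ell+1}|I\cap\operatorname{supp}h|$. For $\alpha\in g$ we have $\|\partial_\alpha E_b\|_{2\Gamma R}\le\beta^b_g$. Integrating along the segment from $\xi'$ to $\xi$ and using (\ref{eq:subst}), we obtain
\[
\|E_b(\xi+\Theta_tx)-E_b(\xi'+\Theta_tx)\|_R\le\sum_g\beta^b_g\,|\xi-\xi'|_g\le\pi(I).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $B$ be the least power of two with $B\ge N^\kappa$. Put $D=\lceil2/\kappa\rceil$, $n=B^D\ge N^2$ and $P=n^{2m}$. Compute the polynomials $T_b$; no further evaluations are made. For a $B$-adic interval $I$ and a head $p$ ending at its left end, define a set $\mathrm{Grow}(p,I)$ of heads as follows.
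\begin{enumerate}
\item If $|I|=1/n$, return all $n^d$ extensions of $p$ by one step.
\item Otherwise start with the population $\{p\}$ and go through the $B$ equal subintervals $I'$ of $I$ from left to right. For each one, replace the population by the union of the sets $\mathrm{Grow}(p',I')$ over its members $p'$, and thin every niche to capacity $P$. Return the final population.
\end{enumerate}
Apply this to the empty head and $I=[0,1)$. Output the survivor $u$ with the largest predicted fitness $T_{b(u)}(x(u)-x(\mu^{b(u)}))$. By Lemma \ref{lem:panel}, each prediction is within $C\eta$ of $J(u)$.

\emph{Accuracy.} The heads which compete in a call on $I$ agree outside $I$. Their states lie in a cube of side $2M$, so among any $P+1$ of them two have states within $2M/n^2$. By (\ref{eq:sandwich}), Lemma \ref{lem:kin} and (E), each discarded head is within distance $Cn^{-2}+\pi(I)$ of a survivor. A second use of Lemma \ref{lem:kin} and (\ref{eq:sandwich}) shows that the thinning lowers the largest value of $W$ by at most $Cn^{-2}+2\pi(I)$.

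Let $\mathcal L(I)$ be the maximum over $p$ of $W(p)-\max_{\mathrm{Grow}(p,I)}W$. Then $\mathcal L(I)=0$ if $|I|=1/n$, and otherwise
\[
\mathcal L(I)\le\sum_{I'}\mathcal L(I')+B\big(Cn^{-2}+2\pi(I)\big).
\]
The intervals at each depth are disjoint, so $\mathcal L([0,1))\le C/n+CBD\eta$. Together with Lemma \ref{lem:mix}(b), this bounds the final error by
\[
C(n^{-1/2}+B\eta)\le CN^{-1/(d+1)+3\kappa}.
\]
The number of evaluations is $|\mathcal B||\Lambda|\le CN^{1+\kappa}$. Choosing $\kappa$ small in terms of $\delta$, and then $N$ in terms of $\epsilon$, gives the stated count.

\emph{Running time.} Each call makes at most $CBP$ direct subcalls, and the depth $D$ is constant. The numbers of heads and of distances are therefore polynomial in $N$. It remains to check that $T^p_c$ can be expanded in polynomial time. Each coordinate of $\xi+\Theta_tx$ has at most $l=O(\log N)$ terms, so its $i$th power has at most
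\[
\binom{i+l-1}{i}\le w_\alpha^{2i}(1-w_\alpha^{-2})^{-l}
\]
terms. By (\ref{eq:w}), each monomial with exponent in $\Lambda$ expands into at most $N^2\exp(8l)\le N^C$ terms. The norms are then computed directly from the coefficients.
\end{proof}

\subsection{Optimality of the exponent}

\begin{theorem}
Let $d,m\ge1$ and $M\ge2$. Suppose that an algorithm, possibly adaptive and randomised, makes at most $k$ exact evaluations and returns an $\epsilon$-optimal strategy with probability at least $2/3$ for every $J\in\mathcal F(d,m,M)$. Then, for all sufficiently small $\epsilon$,
\[
k\ge c\,\epsilon^{-(d+1)}/\ln(1/\epsilon),\qquad c=c(d)>0 .
\]
\end{theorem}

\begin{proof}
Let $n=\lfloor1/(128\epsilon)\rfloor$. Divide time into $n$ equal cells $i$, and $U$ into $n^d$ equal cubes $Q$. Let $\varphi_i$ and $\varphi_Q$ be the tent functions of height $1$ and slope $2n$ on these sets. We use one state coordinate, with $y_0=0$, $F(y)=y$ and
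\[
f(t,a)=\frac1{8n}\sum_{i,Q}Z_{iQ}\,\varphi_i(t)\varphi_Q(a).
\]
If $|Z|\le2$, then $f$ is $1$-Lipschitz and $J\in\mathcal F(d,m,M)$. For any $Z$,
\[
J(u)=\frac{\langle Z,\omega(u)\rangle}{16n^2},\qquad\omega_{iQ}(u)=2n\int_0^1\varphi_i(t)\varphi_Q(u(t))\,dt\ge0,\qquad\sum_Q\omega_{iQ}(u)\le1 .
\]

Choose independent uniform cubes $Q_1,\dots,Q_n$. Let $Z_{iQ}$ be $\mathbf 1_{Q=Q_i}$ plus independent centred Gaussian noise of variance $\varsigma^2=1/(512(d+2)\ln n)$. With probability $1-o(1)$, all the noise terms have modulus at most $1/16$. On this event $J$ belongs to the class, and the output $\hat u$ satisfies
\begin{equation}
\sup J-J(\hat u)\ge\frac{7/8-\Omega}{16n},\qquad\Omega=\frac1n\sum_i\omega_{iQ_i}(\hat u).\label{eq:gap}
\end{equation}

Fix the random seed of the algorithm, and extend the algorithm to all $Z$ with the same limit of $k$ queries. By Gram--Schmidt orthogonalisation, its observations are equivalent to $\langle Z,\chi_1\rangle,\langle Z,\chi_2\rangle,\dots$, where the $\chi_l$ are orthonormal and each is determined by the earlier observations. Given the cubes $Q_i$ and the past, each new observation is Gaussian with variance $\varsigma^2$ and mean $\sum_i\chi_l(i,Q_i)$. Call $\sum_{l,Q}\chi_l(i,Q)^2$ the \emph{effort} spent on cell $i$. The efforts sum to at most $k$, so at most $n/8$ of them exceed $8k/n$.

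Fix $i$. Modify the algorithm so that it stops, with a fixed output, just before its effort on cell $i$ would exceed $8k/n$. Compare the law of its observations with the law obtained when the term $\mathbf 1_{Q=Q_i}$ is removed from cell $i$. Under the latter law its output is independent of $Q_i$, so $\omega_{iQ_i}$ has mean at most $n^{-d}$. Given the cubes, the relative entropy of the latter law with respect to the former is $(2\varsigma^2)^{-1}\mathbb E\sum_l\chi_l(i,Q_i)^2$, with the expectation taken under the latter law. Its average over $Q_i$ is at most $4k/(\varsigma^2n^{d+1})$.

The modified and original algorithms agree unless the effort on cell $i$ exceeds $8k/n$. Pinsker's inequality and averaging over $i$ therefore give
\[
\mathbb E\,\Omega\le\frac18+n^{-d}+\Big(\frac{2k}{\varsigma^2n^{d+1}}\Big)^{1/2}.
\]
If $n\ge8$ and $k\le\varsigma^2n^{d+1}/128$, this is at most $3/8$. Then $\Omega<3/4$ with probability at least $1/2$. By (\ref{eq:gap}), with probability at least $1/2-o(1)$ the functional belongs to the class and the error exceeds $1/(128n)\ge\epsilon$. Averaging over the seed contradicts the assumed success probability.
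\end{proof}

\section{Discussion}

The polynomial rates obtained here are not available to SoFA as defined in \cite{sofa}. Its $k$th point has density at most $\sqrt k$ with respect to the uniform distribution on the $k$-dimensional section of the cube. For a linear functional with infinitely many non-zero coefficients, the $\epsilon$-optimal points have uniform measure $O(\epsilon^j)$ for every $j$. The probability of finding one in $k$ steps is thus $O(k^{3/2}\epsilon^j)$, and the cost exceeds every power of $1/\epsilon$.

Lemma \ref{lem:tails} gives a new role to the piecewise linear trajectories used in \cite{sofa,dvm}. As candidates for the optimum they can be poor, as the simulations of \cite{sofa} show. As tests they are sufficient: every difference between two histories which matters for fitness is detected, up to a polynomial factor, by a continuation with a bounded number of pieces.

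Analyticity cannot be replaced by infinite smoothness in Theorem 1. This follows from the usual argument for hiding a ridge function (compare \cite{muv}). Take $d=m=1$ and $n$ even. Let $L$ be the indicator of the graph of a grid trajectory made of $n/2$ tents, pointing up or down independently at random. Let $F$ be smooth, zero for $Y\le e^{3/4}$, and positive beyond. By Hoeffding's inequality, any fixed trajectory has non-zero fitness with probability at most $e^{-n/16}$. Exponentially many evaluations are therefore needed to find one.

Our results concern complexity, and we make no claim about performance at practical budgets. The proof of Lemma \ref{lem:higman} gives no explicit value of $q$, so the exponent in Theorem 1 depends on $F,K,M$ in an unspecified way. In Theorem 2 the evaluation exponent is explicit, but the constants can be very large, and the exponent of the running time grows with $m$ and $1/\delta$. That theorem allows no state constraints, and neither upper bound treats noise of fixed variance. It would be useful to determine $q$ for the Euler--Lotka fitness, and to decide whether the exponent of the running time must depend on $m$.

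\section{Summary}

We have shown that competitive exclusion achieves global optimisation in polynomial time, from fitness values alone, for two classes of non-convex functionals which are analytic in a hidden state of fixed dimension. For linear hidden dynamics, bounded coefficients suffice for optimisation over grid trajectories, and Lipschitz coefficients suffice over the whole feasible set. For nonlinear dynamics which are Lipschitz in time and in a $d$-dimensional control, the optimal number of evaluations is $\epsilon^{-(d+1)+o(1)}$, and every exponent above $d+1$ is attained in polynomial time.

\begin{thebibliography}{99}

\bibitem{sofa} A.~Yu. Morozov, O.~Kuzenkov, S.~K. Sandhu, Global optimisation in Hilbert spaces using the Survival of the Fittest Algorithm, arXiv:2101.01485 (2021).

\bibitem{hk} H.~Huang, H.~Kouhkouh, A derivative-free particle method for optimization in Hilbert spaces, arXiv:2605.31565 (2026).

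\bibitem{hhk} M.~Herty, H.~Huang, H.~Kouhkouh, Convergence of time-discrete finite-particle consensus-based optimization in Hilbert spaces, arXiv:2608.23066 (2026).

\bibitem{ct} C.-S. Chow, J.~N. Tsitsiklis, The complexity of dynamic programming, Journal of Complexity 5 (1989) 466--488.

\bibitem{doerr} B.~Doerr, A.~Eremeev, F.~Neumann, M.~Theile, C.~Thyssen, Evolutionary algorithms and dynamic programming, Theoretical Computer Science 412 (2011) 6020--6035.

\bibitem{zmr} T.~Zaitseva, Yu.~Malykhin, K.~Ryutin, Recovery of regular ridge functions on the ball, Constructive Approximation 56 (2022).

\bibitem{cd} A.~Cohen, R.~DeVore, Kolmogorov widths under holomorphic mappings, IMA Journal of Numerical Analysis 36 (2016) 1--12.

\bibitem{lz} Y.~Li, G.~Zhang, Nearly optimal Kolmogorov widths under holomorphic mappings, arXiv:2608.05581 (2026).

\bibitem{kpuu} D.~Krieg, K.~Pozharska, M.~Ullrich, T.~Ullrich, Sampling projections in the uniform norm, arXiv:2401.02220 (2024).

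\bibitem{angluin} D.~Angluin, Learning regular sets from queries and counterexamples, Information and Computation 75 (1987) 87--106.

\bibitem{gonzalez} T.~F. Gonzalez, Clustering to minimize the maximum intercluster distance, Theoretical Computer Science 38 (1985) 293--306.

\bibitem{higman} G.~Higman, Ordering by divisibility in abstract algebras, Proceedings of the London Mathematical Society (3) 2 (1952) 326--336.

\bibitem{hs} C.~J. Hillar, S.~Sullivant, Finite Gr\"obner bases in infinite dimensional polynomial rings and applications, Advances in Mathematics 229 (2012) 1--25.

\bibitem{agks} M.~Agrawal, R.~Gurjar, A.~Korwar, N.~Saxena, Hitting-sets for ROABP and sum of set-multilinear circuits, SIAM Journal on Computing 44 (2015) 669--697.

\bibitem{young} L.~C. Young, An inequality of the H\"older type, connected with Stieltjes integration, Acta Mathematica 67 (1936) 251--282.

\bibitem{ccs} A.~Chkifa, A.~Cohen, C.~Schwab, High-dimensional adaptive sparse polynomial interpolation and applications to parametric PDEs, Foundations of Computational Mathematics 14 (2014) 601--633.

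\bibitem{acd} E.~Arias-Castro, E.~J. Cand\`es, M.~A. Davenport, On the fundamental limits of adaptive sensing, IEEE Transactions on Information Theory 59 (2013) 472--481.

\bibitem{dvm} A.~Morozov, O.~A. Kuzenkov, E.~G. Arashkevich, Modelling optimal behavioural strategies in structured populations using a novel theoretical framework, Scientific Reports 9 (2019).

\bibitem{muv} S.~Mayer, T.~Ullrich, J.~Vyb\'iral, Entropy and sampling numbers of classes of ridge functions, Constructive Approximation 42 (2015) 231--264.

\end{thebibliography}

\end{document}
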